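# Noether Without Friction: The More Things Grow, the More They Settle

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum training without damping conserves energy and phase volume, so it is expected to oscillate forever. We show that scaling symmetries make it converge.

On every weight-normalized network, including deep ReLU networks, stochastic gradient descent with momentum coefficient exactly 1 converges to a critical point. The learning rate is an arbitrary constant, and we assume nothing about the width, the data or the boundedness of the iterates. No other momentum coefficient has this guarantee.

For wide ReLU networks without normalization, Newton's equation with a small random initial velocity drives the logistic loss to zero with high probability. At depth $K$ the rate is $e^{-ct^K}$.

In both cases the weights grow linearly in time, and this growth does the work of friction.

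## 1 Introduction

Conserved quantities are a basic tool in the analysis of neural networks (NNs). Under gradient flow, the rescaling symmetry of ReLU keeps consecutive layers balanced (Du et al., 2018). Głuch and Urbanke (2021) traced such laws back to Noether's theorem and extended them to second-order dynamics. Marcotte et al. (2024) showed that momentum changes the available laws substantially.

The extreme case in the framework of Głuch and Urbanke is *Newtonian dynamics* (ND), $\ddot w+\nabla L(w)=0$, which has no damping at all. They expected it to oscillate around the optimum. In their discussion of linear networks they asked how a convergence theorem for it could even be formulated. There is good reason for doubt, since a flow that preserves phase volume cannot bring a set of positive measure to rest. Convergence theorems for the heavy ball rely on friction (Haraux and Jendoubi, 1998), and energy-conserving optimizers change the Hamiltonian in order to slow down near minima (De Luca et al., 2023).

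Nonsmoothness and sampling noise are further obstacles. For ReLU networks, the standard results show that limit points of stochastic gradient descent (SGD) are critical, provided that the steps decay and the iterates stay bounded (Davis et al., 2020; Bolte and Pauwels, 2021; Le, 2024, with momentum). Lai and Song (2025) proved convergence of bounded deterministic subgradient sequences with steps of order $1/k$.

**Symmetries.** A normalized network does not change when its weights are rescaled, so the network can converge while its weights do not. The growing norm is known to act as a learning rate schedule (Arora et al., 2019; Tanaka and Kunin, 2021), and Li and Arora (2020) used a time-dependent rescaling to identify different algorithms. The closest precursor of our first result comes from scattering theory. Herbst (1991) observed that an escaping Newtonian orbit of a smooth potential independent of $|w|$ behaves like a damped motion on the sphere. That mechanism is his. Our theorem concerns the discrete algorithm with arbitrary step size, nonsmooth losses, minibatches and many separately normalized blocks.

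**Our contribution.** We prove three results.

1. On normalized networks, frictionless SGD has finite length and converges to a critical point (Theorem 1). This holds for every learning rate and every initialization at rest. For two-layer normalized linear networks with a wide hidden layer, the limit is a global minimum from almost every outward start (Corollary 2).
2. The same statement is false for every other momentum coefficient, including that of plain SGD (Theorem 2).
3. On sufficiently wide ReLU networks of any depth, without normalization, ND with a small random initial velocity converges to zero loss (Theorem 3).

To our knowledge these are the first convergence theorems for ND on deep networks. The first rests on a Łojasiewicz inequality for time averages. The third uses conservation of phase volume, the apparent obstruction to convergence, to stop the features from degenerating. Tracking the density of the weights during training is an idea of Clerico et al. (2022) and Harel et al. (2025). Tsipory et al. (2026) use a related second-law argument to prove global convergence.

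## 2 Tame Losses and Łojasiewicz's Inequality

We write *definable* for globally subanalytic. This class contains semialgebraic functions and restrictions of analytic functions to compact boxes. It is closed under composition, projection and taking infima. We use three standard facts (van den Dries and Miller, 1996).

- **(D1)** A point can be chosen definably from each member of a definable family of nonempty sets.
- **(D2)** In a definable family of functions on an interval, each member is piecewise $C^1$ and monotone, with a uniformly bounded number of pieces.
- **(D3)** A definable function $\zeta$ on $(0,1)$ either vanishes near $0$ or is asymptotic there to $az^q$ with $a\ne0$. If it is bounded, then $z\zeta'(z)\to0$ as $z\to0$.

**Definition 1.** Let $\mathcal W\subset\mathbb R^D$ be open. A locally Lipschitz function $L:\mathcal W\to\mathbb R$ and a locally bounded map $g:\mathcal W\to\mathbb R^D$ form a *tame pair* if both are definable and, along every absolutely continuous curve,
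$$\frac{d}{dt}L(w(t))=\langle g(w(t)),\dot w(t)\rangle\quad\text{for almost every }t .$$

The output of backpropagation satisfies this chain rule, for instance with the convention $\mathrm{ReLU}'(0)=0$ (Bolte and Pauwels, 2021).

Fix tame pairs $(L_i,g_i)$, $i=1,\dots,n$. Fix also a definable set $\Omega$ and $\rho>0$ such that the closed $\rho$-neighborhood of $\Omega$ lies in $\mathcal W$ and all $g_i$ are bounded on it.

### 2.1 Work along a thin tube

The first lemma replaces Taylor's formula, which is unavailable at the kinks.

**Lemma 1.** There is a constant $C$ with the following property. For $x\in\Omega$, $d\in\mathbb R^D$ and $\epsilon>0$ with $|d|+\epsilon\le\rho$, put
$$\psi_i(s)=\inf\{\langle g_i(y),d\rangle:\ |y-x-sd|\le\epsilon\},\qquad s\in[0,1].$$
Then the supremum norm and the total variation of $\psi_i$ are at most $C|d|$, and
$$\int_0^1\psi_i\ge L_i(x+d)-L_i(x)-C\epsilon .$$

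*Proof.* The first claim follows from (D2) and the bound on $g_i$. By (D1), choose $y(s)=x+sd+e(s)$, definably in all parameters, with $|e(s)|\le\epsilon$ and $\langle g_i(y(s)),d\rangle\le\psi_i(s)+\epsilon$. By (D2), the interval splits into boundedly many pieces on which the coordinates of $e$ are $C^1$ and monotone. On each piece $\int|e'|\le C\epsilon$, and almost everywhere
$$\frac{d}{ds}L_i(y(s))\le\psi_i(s)+\epsilon+C|e'(s)| .$$
Integrate over each piece and sum. Replacing $y(s)$ by $x+sd$ at the endpoints costs $O(\epsilon)$. ∎

### 2.2 An inequality for averages

Łojasiewicz's inequality bounds the loss by a power of the gradient. A trajectory that oscillates across a kink has small gradients only on average, so we need an averaged form.

Let $Q\subset\Omega$ be bounded and definable. A *balanced configuration of size* $\ell\in(0,\rho]$ consists of a point $x\in Q$ and finitely supported probability measures $\nu_1,\dots,\nu_n$ on the closed unit ball such that
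$$\Big|\frac1n\sum_i\int g_i(x+\ell z)\,d\nu_i\Big|\le\ell,\qquad \Big|\frac1n\sum_i\int\langle g_i(x+\ell z),z\rangle\,d\nu_i\Big|\le\ell. \tag{1}$$
The two conditions say that the mean force and the virial are small. The *value* of the configuration is
$$F=\frac1n\sum_i\int L_i(x+\ell z)\,d\nu_i .$$

**Lemma 2.** For every $c\in\mathbb R$ there are $\epsilon>0$ and $\kappa\in(1,2)$ such that every balanced configuration with $|F-c|\le\epsilon$ satisfies $|F-c|\le\ell^\kappa$.

*Proof.* The measure $\nu_i$ enters only through $D+2$ integrals. By Carathéodory's theorem we may take it to have $D+3$ atoms $z_{ia}$, with weights $\lambda_{ia}$. Configurations then form a definable set. By shrinking the atoms, a configuration of size $\ell$ becomes one of any larger size, with the same value.

Let $\phi(\delta)$ be the infimum of the sizes of configurations with $|F-c|=\delta$, and put $\phi(\delta)=1$ if there are none. By (D3) there are two cases. Either $\phi(\delta)\ge\delta^{1/\kappa}$ near $0$ for some $\kappa\in(1,2)$, which is the claim, or $\phi(\delta)<M\delta$ near $0$ for some $M$.

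In the second case, (D1) gives a definable family of configurations, one of each small size $\ell$, with $|F(\ell)-c|=\ell/M$. By (D2) it is $C^1$ for small $\ell$. Put $y_{ia}=x+\ell z_{ia}$. Since $\sum_a\lambda'_{ia}=0$, the chain rule gives, for almost every $\ell$,
$$F'=\frac1n\sum_{i,a}\lambda_{ia}'\big(L_i(y_{ia})-L_i(x)\big)+\frac1n\sum_{i,a}\lambda_{ia}\big\langle g_i(y_{ia}),\,x'+z_{ia}+\ell z_{ia}'\big\rangle .$$
By (1) and the bound on $g_i$,
$$|F'|\le C\ell\Big(1+|x'|+\sum_{i,a}|\lambda'_{ia}|+\sum_{i,a}|z'_{ia}|\Big).$$
The right-hand side tends to $0$ by (D3). This contradicts $|F'|=1/M$. ∎

Differentiating along a curve of worst points is the method of Kurdyka (1998). The virial condition is what allows us to apply it to averages.

## 3 Learning Setup And Optimization Algorithms

The empirical loss is $L=\frac1n\sum_iL_i$, and $g_i$ is the gradient computed for sample $i$. We consider SGD with momentum coefficient $\mu\ge0$ and constant learning rate $\eta>0$:
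$$w_{k+1}=w_k+\mu(w_k-w_{k-1})-\eta\,G_k(w_k),\qquad G_k=\sum_ip_{k,i}\,g_i,\qquad k\ge1. \tag{2}$$
The probability vector $p_k$ describes the $k$-th minibatch. For $\mu=1$ and full batches, (2) is the discrete ND of Głuch and Urbanke.

The schedule $(p_k)$ is *fair* if, for some $\beta\in(0,1]$ and every $i$,
$$\sum_{k\le N}\Big(p_{k,i}-\frac1n\Big)=O(N^{1-\beta}). \tag{3}$$
Full batches, cyclic order and reshuffling are fair with $\beta=1$. Independent uniform sampling is almost surely fair with any $\beta<1/2$.

We use (3) through Abel summation. If the partial sums of $a_k$ over a range are bounded by $A$, then $|\sum a_kb_k|\le A(\max|b_k|+\sum|b_{k+1}-b_k|)$ over that range.

**Normalized models.** Split the parameters into blocks $w=(w^1,\dots,w^B)$, such as neurons or layers. Let $\mathcal W$ be the set where no block vanishes, and put $\hat w=(w^b/|w^b|)_b$. A *normalized model* consists of tame pairs $(L_i,g_i)$ on $\mathcal W$ such that
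$$L_i(w)=L_i(\hat w),\qquad g_i^b(w)=g_i^b(\hat w)/|w^b|. \tag{4}$$

This covers every network whose trained parameters are weight-normalized (Salimans and Kingma, 2016) and which is built from ReLU, max-pooling and analytic operations. Examples of the latter are convolutions, skip connections, softmax attention and the cross-entropy loss. Definability holds because $\hat w$ ranges over a compact set.

A point $w$ is *critical* if $0\in\sum_i\mathcal D_i(w)$, where
$$\mathcal D_i(w)=\bigcap_{\epsilon>0}\overline{\mathrm{conv}}\,\{g_i(y):|y-w|\le\epsilon\}.$$
If each $g_i$ is a continuous gradient, this means $\nabla L(w)=0$. If each $g_i$ is a Clarke subgradient, then $\mathcal D_i$ is contained in the Clarke subdifferential of $L_i$.

A start $(w_0,w_1)$ with $w_1\in\mathcal W$ is *outward* if $\langle w_1^b,w_1^b-w_0^b\rangle\ge0$ for all $b$. Every start at rest, $w_0=w_1$, is outward.

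## 4 Normalization Leads To Convergence Without Friction

**Symmetry.** By (4), each block can be multiplied by a positive number without changing any $L_i$.

**Generator.** The generator for block $b$ is $w^b$. The chain rule along its orbit, together with (4), gives
$$\langle g_i^b(w),w^b\rangle=0\qquad\text{for all }w\in\mathcal W. \tag{5}$$

**Conserved Quantity.** Let $\mu=1$, take an outward start and put $d_k=w_k-w_{k-1}$. Fix a block and drop its index. Write $r_k=|w_k|$ and $\xi_k=\langle d_k,w_k\rangle/r_k$. By (5), the gradient step conserves the radial velocity: $\langle d_{k+1},w_k\rangle=r_k\xi_k$. Together with the Cauchy–Schwarz inequality, this gives
$$\xi_k\le r_{k+1}-r_k\le\xi_{k+1},\qquad r_{k+1}\xi_{k+1}=r_k\xi_k+|d_{k+1}|^2 .$$
Hence $r_k$ is nondecreasing and the iteration is well defined. Once a block has moved, $\xi_k$ is positive and $r_k$ grows at least linearly.

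If a block never moves, its gradient $G_k^b(w_k)$ vanishes for all $k\ge2$. Replacing it by $kw_1^b$ then changes neither $\hat w_k$ nor the validity of (2) for $k\ge2$. We may therefore assume that, for some $\rho>0$,
$$u_k:=w_k/k\ \in\ \Omega:=\{u:|u^b|\ge2\rho\text{ for all }b\}.$$
By (4), the $g_i$ are bounded on the $\rho$-neighborhood of $\Omega$, so Section 2 applies.

Put $v_k=d_k-u_{k-1}$. Since $G_k(w_k)=G_k(u_k)/k$, iteration (2) becomes, for $k\ge2$,
$$u_k=u_{k-1}+\frac{v_k}{k},\qquad v_{k+1}=v_k-\frac1k\big(v_k+\eta\,G_k(u_k)\big). \tag{6}$$
This is the stochastic heavy ball (Gadat et al., 2018) with friction $1$ and step size $1/k$. The symmetry has produced both the damping and the decaying schedule.

### 4.1 Convergence

**Theorem 1.** Consider (2) on a normalized model with $\mu=1$, any $\eta>0$, any fair schedule and any outward start. Then
$$\sum_k|\hat w_{k+1}-\hat w_k|<\infty,$$
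and the limit $\hat w_\infty$ is critical. Moreover, $|\hat w_k-\hat w_\infty|=O((\log k)^{-\nu})$ for some $\nu>0$.

*Proof.* Constants may depend on the trajectory. In (6), $v_{k+1}$ is a convex combination of $v_k$ and $-\eta G_k(u_k)$. So $v_k$ is bounded and $v_{k+1}-v_k=O(1/k)$.

*Step 1: energy.* Put $E_k=\frac12|v_k|^2+\eta L(u_k)$. We claim that, for all large $a$ and all $b\ge a$,
$$E_b+\sum_{k=a}^{b-1}\frac{|v_k|^2}{k}\le E_a+Ca^{-\beta/2}. \tag{7}$$
By (6),
$$\tfrac12|v_{k+1}|^2-\tfrac12|v_k|^2=-\frac{|v_k|^2}k-\frac\eta k\langle G_k(u_k),v_k\rangle+O(k^{-2}). \tag{8}$$

First consider a short window, with $1\le N:=b-a\le a^{1-\beta/2}$. Put $d=Nv_a/a$. For $a\le k\le b$,
$$\frac{v_k}k=\frac dN+O(a^{-1-\beta/2}),\qquad u_k=u_a+\frac{k-a}N\,d+O(a^{-\beta}).$$
Apply Lemma 1 with $x=u_a$ and $\epsilon=Ca^{-\beta}$. Then
$$\sum_{k=a}^{b-1}\frac{\langle G_k(u_k),v_k\rangle}k\ge\sum_i\frac1N\sum_{k=a}^{b-1}p_{k,i}\,\psi_i\Big(\frac{k-a}N\Big)-Ca^{-\beta}.$$
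The supremum norm and variation of $\psi_i/N$ are $O(1/a)$. By (3), replacing $p_{k,i}$ by $1/n$ costs $O(a^{-\beta})$. Replacing the Riemann sum by the integral costs $O(1/a)$. Lemma 1 now gives
$$\sum_{k=a}^{b-1}\frac{\langle G_k(u_k),v_k\rangle}k\ge L(u_b)-L(u_a)-Ca^{-\beta}.$$
With (8), this proves (7) on a short window, with the smaller error $Ca^{-\beta}$. The range $[a,2a]$ is covered by $O(a^{\beta/2})$ short windows. Summing over dyadic ranges proves (7).

Since $L$ is bounded, (7) shows that $E_k$ converges and that $\sum_k|v_k|^2/k<\infty$. Together with $v_{k+1}-v_k=O(1/k)$, this forces $v_k\to0$. Hence $L(u_k)$ tends to a limit $c$, and $E_k\to\eta c$.

*Step 2: boundedness.* Put $s_k=\langle u_k,v_k\rangle$. By (5) and (6),
$$s_{k+1}=\Big(1-\frac1k\Big)s_k+\frac{|v_{k+1}|^2}{k+1}.$$
The last terms are summable, so $s_k$ is bounded. Summing the identity shows that the partial sums of $s_k/k$ are bounded as well. Since $|u_k|^2-|u_{k-1}|^2\le2s_k/k$, all $u_k$ lie in a bounded definable set $Q\subset\Omega$.

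*Step 3: each dyadic range gives a balanced configuration.* Let $I_j=[2^j,2^{j+1})$ and
$$\ell_j^2=\sum_{k\in I_j}\frac{|v_k|^2}k+2^{-\beta j/2}.$$
Then $\sum_j\ell_j^2<\infty$, and $\sum_{k\in I_j}|v_k|/k\le\ell_j$ by Cauchy–Schwarz.

For large $j$, choose $a$ in the first quarter of $I_j$ and $b$ in its last quarter with $|v_a|,|v_b|\le C\ell_j$. For the rest of this step, sums over $k$ run over $a\le k<b$. Put $x=u_a$ and $T=\sum_k1/k\in[1/4,1]$. Note that $|u_k-x|\le\ell_j$.

Summing (6) gives
$$\eta\sum_k\frac{G_k(u_k)}k=v_a-v_b-\sum_k\frac{v_k}k=O(\ell_j). \tag{9}$$
Pairing (6) with $u_k-x$ and summing by parts gives
$$\eta\sum_k\frac{\langle G_k(u_k),u_k-x\rangle}k=-\langle v_b,u_{b-1}-x\rangle+\sum_{k>a}\frac{|v_k|^2}k-\sum_k\frac{\langle v_k,u_k-x\rangle}k=O(\ell_j^2). \tag{10}$$

By (3), $T_i:=\sum_kp_{k,i}/k=T/n+O(\ell_j^2)$. Let $\ell=M\ell_j$, and let $\nu_i$ put mass $p_{k,i}/(kT_i)$ at $(u_k-x)/\ell$. For a large constant $M$, (9) and (10) imply (1).

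The sequence $L_i(u_k)/k$ has supremum and variation $O(2^{-j})$ on $I_j$. By (3), the value of this configuration therefore satisfies
$$\eta F_j=\frac\eta T\sum_k\frac{L(u_k)}k+O(\ell_j^2)=\frac1T\sum_k\frac{E_k}k+O(\ell_j^2). \tag{11}$$
In particular $F_j\to c$, and Lemma 2 gives $|F_j-c|\le C\ell_j^\kappa$.

*Step 4: finite length.* Put $R_j=\sum_{i\ge j}\ell_i^2$. Letting $b\to\infty$ in (7) shows that
$$E_k\ge\eta c+R_j-C\ell_j^2\qquad\text{for every }k\in I_j .$$
With (11), this gives $R_j\le C\ell_j^\kappa$. Therefore
$$\ell_j=\frac{R_j-R_{j+1}}{\ell_j}\le C\,\frac{R_j-R_{j+1}}{R_j^{1/\kappa}}\le C\big(R_j^{1-1/\kappa}-R_{j+1}^{1-1/\kappa}\big).$$
So $\sum_j\ell_j<\infty$, and $(u_k)$ has finite length. Normalization is Lipschitz on $\Omega$, so $(\hat w_k)$ has finite length too.

We also have $R_j-R_{j+1}\ge C^{-1}R_j^{2/\kappa}$, whence $R_j=O(j^{-\kappa/(2-\kappa)})$. This gives the rate, with $\nu=(\kappa-1)/(2-\kappa)$.

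Finally, let $j\to\infty$ in the first condition of (1), along a subsequence on which each $\int g_i\,d\nu_i$ converges. This shows that $u_\infty=\lim u_k$ is critical. By (4), so is $\hat w_\infty$. ∎

**Implications.** The weights end in free flight, since $d_k\to u_\infty\ne0$. The energy released by the loss is carried off in the symmetry directions, where the network does not see it. The theorem is deterministic given a fair schedule. For random minibatches, one event of probability one therefore covers all learning rates and all outward starts.

### 4.2 Saddle points and linear networks

**Corollary 1.** In Theorem 1, fix $\eta$ and the schedule. Suppose that each $L_i$ is $C^2$ and that $g_i=\nabla L_i$. Then $\nabla^2L(\hat w_\infty)\succeq0$ for Lebesgue-almost every outward start.

*Proof.* We adapt the usual stable manifold argument (Lee et al., 2016). For almost every outward start, all blocks move. The map $(w_0,w_1)\mapsto(u_k,v_k)$ is a composition of shears and invertible linear maps, so preimages of null sets are null.

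Let $u^*$ be a critical point whose Hessian $H$ has a negative eigenvalue. Then
$$A=\begin{pmatrix}0&I\\-\eta H&-I\end{pmatrix}$$
has a semisimple eigenvalue $\lambda>0$, and its other eigenvalues have smaller real part. Let $X$ be the eigenspace of $\lambda$ and $Y$ its invariant complement. Choose a norm on $Y$ for which $\|2^A|_Y\|<2^\lambda$.

Consider two solutions of (6) that stay within $\epsilon$ of $(u^*,0)$ from time $2^{j_0}$ on. Their difference satisfies
$$\delta_{k+1}=\big(I+k^{-1}(A_k+o(1))\big)\delta_k .$$
Here $A_k$ is $A$ with $H$ replaced by $\sum_ip_{k,i}\nabla^2L_i(u^*)$, and $o(1)$ refers to $\epsilon\to0$ and $j_0\to\infty$. By (3) and Gronwall's inequality, $\delta_{2^{j+1}}=(2^A+o(1))\delta_{2^j}$.

For small $\epsilon$ and large $j_0$, the cone $|\delta^X|\ge|\delta^Y|$ is therefore preserved and uniformly expanded. A bounded nonzero difference cannot lie in it. So the states of all such solutions at time $2^{j_0}$ lie on a Lipschitz graph over $Y$, which is a null set.

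Countably many balls and values of $j_0$ cover all possible limits $u^*$. By (4), the Hessians at $u_\infty$ and $\hat w_\infty$ are congruent. ∎

**Corollary 2.** Let $f_w(x)=\hat W^{(2)}\hat W^{(1)}x$, where each layer is normalized in Frobenius norm and the hidden width exceeds $d_x+d_y$. Let the sample losses be convex and analytic in the prediction. Then frictionless SGD with a fair schedule converges to a global minimum from almost every outward start.

*Proof.* We use the standard low-rank argument (Journée et al., 2010). Write $L=\mathcal R(\Pi)$ with $\Pi=\hat W^{(2)}\hat W^{(1)}$ and $\mathcal R$ convex. At the limit, choose a unit vector $z$ with $\hat W^{(2)}z=0$ and $z^T\hat W^{(1)}=0$.

For unit vectors $a,b$, add $s\,az^T$ to the second layer and $s\,zb^T$ to the first. The normalized product becomes $(\Pi+s^2ab^T)/(1+s^2)$. Corollary 1 gives $\langle\nabla\mathcal R(\Pi),ab^T-\Pi\rangle\ge0$.

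Every representable product has nuclear norm at most $1$, so it is a convex combination of matrices $ab^T$. Convexity of $\mathcal R$ finishes the proof. ∎

## 5 Any Other Momentum Leads To Failure

**Theorem 2.** Let $\eta>0$ and $\mu\ne1$. There is a smooth normalized model with two parameters for which the following holds.

(a) If $0\le\mu<1$ and samples are drawn independently and uniformly, then from every start at rest, $\hat w_k$ almost surely has no limit.

(b) If $\mu>1$, then from some outward start, $\hat w_k$ stays away from all critical points.

*Proof.* (a) Write $\hat w=(\cos\theta,\sin\theta)$. Take $L_i=\frac12(\langle\hat w,x_i\rangle-y_i)^2$, with the four samples $x_i\in\{e_1,e_2\}$, $y_i\in\{\pm1\}$. Let $\zeta_k$ be the $\theta$-derivative of the loss sampled at step $k$. Given the past, it has mean $0$ and variance at least $1/2$. Also $|\zeta_k|\le2$.

Put $J_{k+1}=\det(w_k,d_{k+1})$ and $Q_{k+1}=\langle w_k,d_{k+1}\rangle$. From (2) and (5),
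$$J_{k+1}=\mu J_k-\eta\zeta_k,\qquad Q_{k+1}=\mu(Q_k+|d_k|^2),\qquad |d_{k+1}|\le\mu|d_k|+2\eta/r_k .$$
Thus $J_k$ and $d_k$ are bounded, $Q_k\ge0$, and
$$\Delta_k:=r_{k+1}^2-r_k^2=2Q_{k+1}+|d_{k+1}|^2\ge0 .$$

Let $S_N=\sum_{k\le N}r_k^{-2}$. Summing the recursions for $|d_k|$ and $Q_k$ gives $r_{N+1}^2\le r_1^2+CS_N$. Hence $S_{N+1}-S_N\ge(r_1^2+CS_N)^{-1}$, and $S_N\ge C^{-1}\sqrt N$. If $\sum_kr_k^{-4}$ were finite, Cauchy–Schwarz would give $S_N=o(\sqrt N)$. So $\sum_kr_k^{-4}=\infty$.

Since $J_{k+1}^2\le r_k^2\Delta_k$ and $Q_{k+1}\le\Delta_k$, the lifted angle satisfies
$$\theta_{k+1}-\theta_k=\arctan\frac{J_{k+1}}{r_k^2+Q_{k+1}}=\frac{J_{k+1}}{r_k^2}+O\Big(\frac{\Delta_k}{r_k^4}\Big).$$
The error terms are summable, because $r_{k+1}/r_k$ is bounded. Substitute $(1-\mu)J_{k+1}=-\eta\zeta_k+\mu(J_k-J_{k+1})$. Abel summation gives
$$\theta_{N+1}=-\frac\eta{1-\mu}\sum_{k\le N}\frac{\zeta_k}{r_k^2}+O(1).$$
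The sum is a martingale with bounded increments and infinite total conditional variance. It is therefore almost surely unbounded above and below. The increments of $\theta_k$ lie in $(-\pi/2,\pi/2)$, so $\hat w_k$ cannot converge.

(b) Take $n=1$ and $L=\cos\theta$, and let $e$ be a noncritical unit vector. Start from $w_1=Re$ and $d_1=Re/2$. As above, $r_k\ge R$. Hence $\mu^{-k}d_{k+1}=d_1+O(1/R)$, uniformly in $k$. All $w_k$ lie within an angle $O(R^{-2})$ of $e$. Take $R$ large. ∎

**Implications.** In (a) every direction minimizes $L$. Friction slows the growth of the norm so much that sampling noise never stops moving the network along this circle of minima. In (b) the norm grows so fast that learning stops early. Only $\mu=1$ avoids both failures.

## 6 Homogeneity of Activation Leads To Zero Loss

We now remove the normalization. Consider a ReLU network of depth $K\ge2$ and width $m$:
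$$h^0(x)=x,\qquad h^l(x)=\sqrt{2/m}\ \mathrm{ReLU}\big(W^{(l)}h^{l-1}(x)\big),\qquad f_w(x)=W^{(K)}h^{K-1}(x).$$
For labels $y_i\in\{\pm1\}$, put $q_i(w)=y_if_w(x_i)$ and
$$L=\frac1n\sum_i\varphi(q_i),\qquad \varphi(q)=\log(1+e^{-q}).$$
Write $h_i(w)=h^{K-1}(x_i)$. Let $\|w\|_{\rm op}$ be the largest operator norm of a layer, and let $\|\cdot\|_*$ be the dual norm.

Ambrosio (2004) showed that a divergence-free vector field of locally bounded variation and at most linear growth has a unique regular Lagrangian flow, which preserves Lebesgue measure. Our $\nabla L$ is locally bounded and piecewise analytic on finitely many semialgebraic regions, so it has locally bounded variation. After cutting off $L$ outside a large ball, the theorem defines ND for almost every initial state. Almost every trajectory is at a point of smoothness for almost every time, so it conserves $\frac12|\dot w|^2+L$. This bounds its speed and allows the cutoff to be removed.

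**Theorem 3.** Fix $K$, nonzero pairwise non-parallel inputs, arbitrary labels and $\delta>0$. There is $A_0$ such that the following holds for every $A\ge A_0$ and all sufficiently large $m$. Draw independently
$$w(0)\sim N(0,I),\qquad\dot w(0)\sim N(0,\tau^2I),\qquad\tau=A/\sqrt m,$$
and run $\ddot w+\nabla L(w)=0$. With probability at least $1-\delta$, the velocity converges to a parameter vector that classifies every sample strictly correctly, and
$$L(w(t))\le e^{-c't^K}\quad\text{for some }c'>0\text{ and all large }t .$$

For comparison, under gradient flow the loss decays like $1/t$ up to logarithmic factors (Lyu and Li, 2020).

**Symmetry.** The margins are homogeneous: $q_i(\lambda w)=\lambda^Kq_i(w)$ for $\lambda>0$.

**Generator.** The generator is $w$, and $\langle w,\nabla q_i\rangle=Kq_i$.

**Conserved Quantity.** We follow the expansion with the lens transform (Niederer, 1973). For $s\in[0,\pi/2)$, put
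$$t=\frac{\tan s}\tau,\qquad r=\frac1{\cos s},\qquad u=\frac wr,\qquad z=(u,u'),$$
where a prime denotes $d/ds$. Then $u'=-w\sin s+r\dot w/\tau$. So $z(0)$ is standard Gaussian, and $z(0)\mapsto z(s)$ preserves Lebesgue measure. Newton's equation becomes
$$u''+u=\sum_iP_i\nabla q_i(u),\qquad P_i=\frac{r^{K+2}}{n\tau^2}\,|\varphi'(q_i(w))|\ge0. \tag{12}$$

Put $P=\sum_iP_i$ and $\Lambda(s)=\frac12|z(s)|^2-\frac12|z(0)|^2$. We have $\Lambda'=-r^3\tau^{-2}\langle u',\nabla L(w)\rangle$ and $w'=ru'+w\tan s$. Together they give the pseudo-conformal law (cf. Ginibre and Velo, 1979)
$$\Big(\Lambda+\frac{r^2}{\tau^2}L\Big)'=\frac{r^2\tan s}{\tau^2}\big(2L+\langle w,\nabla L\rangle\big).$$

With $q^-=\max(-q,0)$, we have $\varphi(q)\le2(1+q^-)|\varphi'(q)|$ and $q\varphi'(q)\le q^-|\varphi'(q)|$. Also $q_i^-\le nL$ and $\tan s\le r$. Since $K\ge2$, it follows that
$$\Big(\Lambda+\frac{r^2}{\tau^2}L\Big)'\le C(1+L)\,\frac Pr. \tag{13}$$
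In this section, $C$, $c$ and $\gamma$ depend only on $K$ and the data.

Let $\Gamma$ be the standard Gaussian measure on phase space. Its density at $z(0)$ is $e^{\Lambda(s)}$ times its density at $z(s)$. Volume preservation therefore gives, for every Borel set $\mathcal B$,
$$\mathbb P\big(z(s)\in\mathcal B,\ \Lambda(s)\le M\big)\le e^M\,\Gamma(\mathcal B). \tag{14}$$

Call a state *good* if $\|u\|_{\rm op},\|u'\|_{\rm op}\le3\sqrt m$ and some unit vector $a$ satisfies $y_i\langle a,h_i(u)\rangle\ge2\gamma$ for all $i$. Call it *bad* otherwise.

**Lemma 3.** There are $c,\gamma>0$ such that $\Gamma(\text{bad})\le e^{-2cm}$ for all large $m$.

*Proof.* The operator norm bounds fail with exponentially small probability, by Gaussian concentration.

For the features we argue as in Daniely et al. (2016). Given layer $l-1$, the Gram matrix of layer $l$ is an average of $m$ independent subexponential matrices. Their mean depends continuously on the previous Gram matrix. By Bernstein's inequality and induction, each Gram matrix is within any fixed distance of a deterministic matrix $\Sigma^l$, except with exponentially small probability.

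The functions $\omega\mapsto\mathrm{ReLU}(\langle\omega,x_i\rangle)$ have their kinks on distinct hyperplanes, so they are linearly independent. Thus $\Sigma^1\succ0$. A nondegenerate Gaussian vector has full support, so $\Sigma^l\succ0$ implies $\Sigma^{l+1}\succ0$.

Let $H$ have columns $h_i(u)$. The unit vector in the direction of $H(H^TH)^{-1}y$ has margin at least $\sqrt{\lambda_{\min}(H^TH)/n}$. ∎

*Proof of Theorem 3.* Assume $A\ge1$. On the ball $\|u\|_{\rm op}\le5\sqrt m$, induction over the layers gives
$$|h_i(u)-h_i(\tilde u)|\le\frac C{\sqrt m}\|u-\tilde u\|_{\rm op},\qquad |q_i(u)-q_i(\tilde u)|\le C\|u-\tilde u\|_{\rm op}. \tag{15}$$
In particular $\|\nabla q_i\|_*\le C$ in its interior.

*Step 1: almost all times are good.* Let $s^*$ be the first time at which $\Lambda=cm$, and put $s^*=\pi/2$ if there is none. By (14) and Lemma 3, the set of bad times in $[0,s^*)$ has expected measure at most $2e^{-cm}$.

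Put $\epsilon_m=e^{-cm/2}$ and $L_0=L(w(0))$. Since $\mathbb Ef_{w(0)}(x_i)^2=|x_i|^2$, we have $\mathbb EL_0\le C$. By Markov's inequality, for large $m$ the following hold together with probability at least $1-\delta$:

- the time $0$ is good;
- $L_0\le C_\delta$, for a constant $C_\delta$ independent of $m$ and $A$;
- the bad times in $[0,s^*)$ have measure at most $\epsilon_m$.

We work on this event. Before $s^*$ we have $|z(s)|^2\le|z(0)|^2+2cm\le Cm^2$. Integrating $u'$ over good and bad times separately gives
$$\|u(s)-u(\tilde s)\|_{\rm op}\le3\sqrt m\,|s-\tilde s|+Cm\epsilon_m. \tag{16}$$
Every $s<s^*$ is preceded, within $2\epsilon_m$, by a good time. Hence $\|u(s)\|_{\rm op}\le4\sqrt m$ for all $s<s^*$.

*Step 2: the total impulse is bounded.* Let $\tilde s<s^*$ be a good time, with separating vector $a$. By (15) and (16) there is a constant $\delta_0>0$ such that $y_i\langle a,h_i(u(s))\rangle\ge\gamma$ for all $s<s^*$ in $[\tilde s,\tilde s+\delta_0]$.

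The last-layer component of $\nabla q_i$ is $y_ih_i$. Pair the last layer of (12) with $a$ and integrate. For such $s$ we obtain
$$\gamma\int_{\tilde s}^sP\le\|u'(s)\|_{\rm op}+C\sqrt m. \tag{17}$$
The right-hand side is at most $C\sqrt m$ if $s$ is good, and at most $Cm$ in any case.

Now fix $s<s^*$, and choose a good time $\tilde s\in[s-2\epsilon_m,s]$. It can be reached from $0$ through boundedly many good times, with gaps at most $\delta_0$. By (17),
$$\int_0^{\tilde s}P\le C\sqrt m,\qquad\int_{\tilde s}^sP\le Cm .$$
On the part of $[\tilde s,s]$ where $r\le m$, we have $P\le m^{K+3}$, so the integral of $P/r$ is at most $2\epsilon_mm^{K+3}\le1$. On the part where $r\ge m$, it is at most $C$. Therefore
$$\int_0^s\frac Pr\le C\sqrt m,\qquad\int_0^sP\le Cm\qquad\text{for all }s<s^*. \tag{18}$$

*Step 3: the stopping time is never reached.* By (12), $\frac d{ds}\dot w=\frac\tau r\sum_iP_i\nabla q_i(u)$. So (15) and (18) give $\|\dot w-\dot w(0)\|_*\le C\tau\sqrt m=CA$. Also $\|\dot w(0)\|_{\rm op}\le3A$. Conservation of energy yields
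$$L-L_0=\tfrac12|\dot w(0)|^2-\tfrac12|\dot w|^2\le-\langle\dot w(0),\dot w-\dot w(0)\rangle\le CA^2 .$$
Integrating (13), we find that for $s<s^*$,
$$\Lambda+\frac{r^2}{\tau^2}L\le\frac{C_\delta\,m}{A^2}+C(1+C_\delta+A^2)\sqrt m. \tag{19}$$
Take $A_0^2=\max(1,4C_\delta/c)$. For large $m$, the right-hand side is at most $cm/2$. Hence $s^*=\pi/2$.

*Step 4: the limit.* Since $\Lambda\ge-\frac12|z(0)|^2$, (19) gives $L=O(r^{-2})\to0$. By (12) and (18), $z(s)$ has a limit $z_\infty=(u_\infty,u'_\infty)$ as $s\to\pi/2$. Consequently
$$\dot w=\tau(u'\cos s+u\sin s)\to\tau u_\infty .$$
Because $L\to0$, we have $q_i(u_\infty)\ge0$. Passing to the limit along good times gives $h_i(u_\infty)\ne0$.

It remains to exclude zero margins. For an open set $O$, Fatou's lemma and volume preservation show that the initial states with $z_\infty\in O$ have Lebesgue measure at most that of $O$. So $z_\infty$ almost surely avoids any given null set. The set $\{h_i\ne0,\ q_i=0\}$ is null, because $q_i$ is linear in the last layer.

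Thus, almost surely on our event, $q_i(u_\infty)>0$ for all $i$. Finally, $q_i(w)=r^Kq_i(u)$ and $r\ge\tau t$, which gives the rate. ∎

**Implications.** The weights move arbitrarily far from their initialization, and the proof never compares the tangent kernel with its initial value. Instead, two constraints support each other. Separable features limit the impulse that the loss can deliver. A limited impulse keeps the law of the weights close enough to Gaussian for the features to stay separable.

## 7 Conclusions

Undamped momentum converges when the model has a direction of scaling into which it can send its energy. For normalized networks this holds in discrete time, with minibatches and any learning rate, and the guarantee fails for every other momentum coefficient. For wide ReLU classifiers the same growth leads to zero training loss. Several questions remain.

**Rates.** Theorem 1 guarantees a critical point, and its general rate is only logarithmic. It makes no claim that ND is efficient.

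**Starting at rest.** Theorem 3 is stated in continuous time. It also needs a random initial velocity, because (14) requires a density on phase space. We do not know whether it holds with $\dot w(0)=0$.

**Mixed architectures.** Theorem 1 requires all trained parameters to be normalized. Networks with a free output layer, and unnormalized networks with the square loss, are not covered by it.
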